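\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wg}{\widetilde{g}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{FLECS-CGD Revisited: A Short Convergence Proof\\ via Completing One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agafonov, Erraji and Tak\'a\v{c} introduced FLECS-CGD, a second-order method for federated learning that compresses gradient differences. Their main theorem asserts linear convergence up to a noise level on strongly convex problems. We prove this estimate, with the same Lyapunov function, rate and noise term, by expanding the Lyapunov function once and completing one square. The printed statement is false without corrections, which we identify. The parameter conditions given by the square are, apart from a boundary case, necessary and sufficient on a scalar quadratic. The same computation covers the nonconvex case.
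\end{abstract}

\section{Introduction}
We consider $n$ workers who cooperate through a server to solve
\begin{equation}\label{eq:problem}
  \min_{w\in\R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\}.
\end{equation}
Worker $i$ can sample derivatives of $f_i$ only. Since the data are heterogeneous, the local gradients need not vanish at a solution $w^*$.

The first-order method DIANA \cite{diana,horvath} handles this by learning a shift $h^i\approx\nabla f_i(w^*)$ and compressing the difference between the gradient and the shift. The second-order method FLECS \cite{flecs} builds a preconditioner from compressed Hessian sketches. FLECS-CGD \cite{cgd} combines the two.

The only proof of the main theorem of \cite{cgd} that we know is the original one. It follows the analysis of DIANA in \cite{horvath}, whose most economical form is the template of Gorbunov, Hanzely and Richt\'arik \cite{unified}; see \cite{li} for a version in function values. That argument has three stages. One bounds the second moment of the gradient estimator, splitting it into an optimization error and a shift error. One then proves a contraction for the shift error. Finally, one matches the coefficients of the two recursions. Another analysis of DIANA \cite{efbv} measures the shifts against the current gradients, and so concerns a different Lyapunov function.

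\paragraph{Contribution}
We replace the three stages by one identity. In a single expansion of the Lyapunov function, the shifts enter through a concave quadratic, and we bound it by its maximum. This needs neither the splitting nor the contraction lemma. The resulting Lemma~\ref{lem:step} serves both the strongly convex and the nonconvex case, for which \cite{cgd} uses three moment lemmas and two separate Lyapunov computations.

The theorem cannot be proved literally as printed, because it has counterexamples. We prove its estimate with an off-by-one exponent repaired and with corrected parameter conditions, and we show that the corrections are needed. When $L\ge5\mu$, the entire printed stepsize range is retained. The only parameter condition added in that case is an inequality that the original proof already uses.

The Lyapunov function is taken from \cite{cgd}, and the treatment of the preconditioner through its spectral bounds from \cite{flecs}. Maximizing a concave quadratic is a familiar device in Lyapunov analysis. It appears in the analysis of SAG \cite{sag} and is an elementary instance of the matrix inequality approach of \cite{hu}. The nonconvex proof in \cite{cgd}, which draws on \cite{diana}, also collects the terms in the gradient difference, but only after a separate recursion for the shifts.

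\paragraph{Organization}
Section~\ref{sec:prel} fixes notation and Section~\ref{sec:algo} recalls the method. Section~\ref{sec:theory} states the results and compares them with the printed ones. Section~\ref{sec:examples} gives the counterexamples. The convergence proofs are in Appendix~\ref{app:proofs} and use no external lemma.

\section{Preliminaries}\label{sec:prel}
\begin{definition}
For differentiable $\phi:\R^d\to\R$ and $\mu,L>0$, consider the inequalities
\begin{equation}\label{eq:sandwich}
 \frac{\mu}{2}\|y-x\|^2\le \phi(y)-\phi(x)-\la\nabla\phi(x),y-x\ra\le\frac L2\|y-x\|^2
 \qquad(x,y\in\R^d).
\end{equation}
The left one defines $\mu$-strong convexity and the right one defines $L$-smoothness.
\end{definition}

\begin{definition}
For $\omega>0$, a random map $Q:\R^d\to\R^d$ belongs to $\mathcal U(\omega)$ if $\E\, Q(x)=x$ and $\E\|Q(x)\|^2\le(1+\omega)\|x\|^2$ for every $x$.
\end{definition}

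For tuples $x=(x^1,\dots,x^n)$ and $y=(y^1,\dots,y^n)$ of vectors, we write $\la x,y\ra_n=\frac1n\sum_i\la x^i,y^i\ra$ and $\|x\|_n^2=\la x,x\ra_n$.

\section{FLECS-CGD: The Iteration}\label{sec:algo}
Fix initial vectors $w_0,h_0^1,\dots,h_0^n$, stepsizes $\alpha,\gamma>0$, and $Q\in\mathcal U(\omega)$. In round $k$, worker $i$ draws a stochastic gradient $g_k^i$ and sends the message $q_k^i=Q(g_k^i-h_k^i)$. The updates are
\begin{equation}\label{eq:method}
 h_{k+1}^i=h_k^i+\gamma q_k^i,\qquad
 \wg_k=\frac1n\sum_{i=1}^n(h_k^i+q_k^i),\qquad
 w_{k+1}=w_k-\alpha A_k\wg_k .
\end{equation}

\paragraph{Preconditioner}
To form $A_k$, the server takes a symmetric Hessian approximation, clips the absolute values of its eigenvalues to a fixed compact interval in $(0,\infty)$, and inverts. The FedSONIA variant does this on a subspace. On the orthogonal complement it uses a scalar, also kept in a fixed compact interval in $(0,\infty)$. By construction, then, there are constants $0<\mu_1\le\mu_2$ with
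\begin{equation}\label{eq:A}
 \mu_1I\preceq A_k\preceq\mu_2I\qquad\text{for all }k.
\end{equation}
The way the Hessian approximation is updated plays no further role.

\section{FLECS-CGD: Convergence Analysis}\label{sec:theory}
Let $w^*$ solve \eqref{eq:problem}, and put $F^*=F(w^*)$ and $h_*^i=\nabla f_i(w^*)$. We write $\E_k$ for expectation given the earlier rounds and $A_k$.

\begin{assumption}\label{as:noise}
The gradient samples satisfy $\E_k g_k^i=\nabla f_i(w_k)$ and $\E_k\|g_k^i-\nabla f_i(w_k)\|^2\le\sigma_i^2$, and are conditionally independent across workers. Every call of $Q$ uses fresh randomness. We set $\sigma^2=\frac1n\sum_i\sigma_i^2$.
\end{assumption}

This is the sampling model used in the proofs of \cite{cgd}, where the square in the variance bound is omitted in print and two points are left implicit. Those proofs add the variances of different workers, and they replace $\wg_k$ by $\nabla F(w_k)$ inside $\E\la\nabla F(w_k),A_k\wg_k\ra$. Conditioning on $A_k$ is harmless if the Hessians are exact or are sampled independently of the gradients.

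For a weight $c>0$, the Lyapunov function of \cite{cgd} is
\begin{equation}\label{eq:Psi}
 \Psi_k=F(w_k)-F^*+ca\|h_k-h_*\|_n^2,\qquad a:=L\mu_2^2\alpha^2 .
\end{equation}
Given a target rate $\rho\ge0$, define
\begin{equation}\label{eq:const}
 b=\frac{\omega}{2n}+c\gamma^2(1+\omega),\qquad
 \delta=c(2\gamma-\rho)-b,\qquad
 K=c\rho+\frac{c^2(\gamma-\rho)^2}{\delta}\quad(\delta\ne0).
\end{equation}
We begin with the strongly convex case.

\begin{assumption}\label{as:sc}
All the $f_i$ satisfy both inequalities in \eqref{eq:sandwich}. We set $\kappa=L/\mu$.
\end{assumption}

\begin{theorem}\label{thm:sc}
Let Assumptions \ref{as:noise} and \ref{as:sc} hold, let $\gamma\le\frac1{1+\omega}$, and put $\rho=\frac{\alpha\mu\mu_1}2$. If
\begin{equation}\label{eq:cond}
 \delta>0\qquad\text{and}\qquad \alpha\le\frac{3\mu_1}{2L\mu_2^2(1+2\kappa K)},
\end{equation}
then for every $k\ge0$
\begin{equation}\label{eq:main}
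 \E\Psi_k\le\Big(1-\frac{\alpha\mu\mu_1}{2}\Big)^{k}\Psi_0
 +\Big(\frac{\omega+1}{2n}+\gamma c\Big)\frac{2L\mu_2^2\alpha}{\mu\mu_1}\,\sigma^2 .
\end{equation}
\end{theorem}

In \cite{cgd}, the estimate \eqref{eq:main} has exponent $k+1$. This is an index slip, as the case $k=0$, $\sigma=0$ shows. In place of \eqref{eq:cond}, the printed hypotheses are
\begin{equation}\label{eq:printed}
 \alpha\le\frac52\cdot\frac{\mu\mu_1}{L^2\mu_2^2(1+\omega/n)},\qquad
 0<c=\min\Big\{\frac{1-\rho-\omega/n}{1-\gamma},\ \frac{\mu}{2\gamma L}\Big\}.
\end{equation}
The first entry of the minimum ensures $(1-\gamma)c+\omega/n\le1-\rho$. However, the last step of the original proof uses $(1-\gamma)c+\omega/n\le(1-\rho)c$, that is,
\begin{equation}\label{eq:weight}
 c(\gamma-\rho)\ge\omega/n .
\end{equation}
With this inequality restored, the statement of \cite{cgd} takes the following form.

\begin{corollary}\label{cor:sc}
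In Theorem~\ref{thm:sc}, condition \eqref{eq:cond} may be replaced by \eqref{eq:weight} together with any one of the following:
\begin{enumerate}
\item[(a)] the printed hypotheses \eqref{eq:printed}, if $L\ge5\mu$;
\item[(b)] the printed hypotheses \eqref{eq:printed} with $\frac34$ in place of $\frac52$;
\item[(c)] $\alpha\le 3\mu_1\big/\big(2L\mu_2^2\,[1+2\kappa(c\gamma+\omega/n)]\big)$.
\end{enumerate}
\end{corollary}

Section~\ref{sec:examples} shows that \eqref{eq:weight} cannot be omitted and that $\frac34$ is the largest possible constant in (b). While \eqref{eq:printed} forces $\omega<n$, option (c) is available for all $\omega$ and $n$. For instance, one may take
\[
 \gamma=\frac1{1+\omega},\qquad c=\frac{2\omega}{n\gamma},\qquad
 \alpha\le\min\Big\{\frac{\gamma}{\mu\mu_1},\ \frac{3\mu_1}{2L\mu_2^2(1+6\kappa\omega/n)}\Big\}.
\]

We turn to the nonconvex case.

\begin{assumption}\label{as:nc}
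The $f_i$ are differentiable, their average $F$ is $L$-smooth, and $\frac1n\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2\le\zeta^2$ for every $w$.
\end{assumption}

\begin{theorem}\label{thm:nc}
Let Assumptions \ref{as:noise} and \ref{as:nc} hold. Suppose that
\[
 c\gamma\big(1-\gamma(1+\omega)\big)\ge\frac{\omega}{2n}
 \qquad\text{and}\qquad
 D:=2\mu_1-L\mu_2^2\alpha(1+2c\gamma)>0 .
\]
If $\bar w$ is drawn uniformly from $w_0,\dots,w_{k-1}$, then
\[
 \E\|\nabla F(\bar w)\|^2\le\frac{2\Psi_0}{k\alpha D}
 +\frac{L\mu_2^2\alpha}{D}\Big[8c\gamma\,\zeta^2+\Big(\frac1n+2c\gamma\Big)\sigma^2\Big].
\]
\end{theorem}

A stepsize of order $k^{-1/2}$ gives the rate $O(k^{-1/2})$. The weight in the nonconvex theorem of \cite{cgd} is $\bar c=2\mu_2^2c$. After this substitution, our bound is term by term at most the one obtained at the end of the proof there. The lower bound on the weight is missing in \cite{cgd}, and some such bound is necessary.

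\section{Examples}\label{sec:examples}
Let $d=1$ and $f_i(w)=w^2/2$, with exact gradients and exact, uncompressed Hessians. If the clipping interval contains $1$, the Direct update of \cite{cgd} with learning rate $1$ gives $A_k=1$. Thus $\mu=L=\mu_1=\mu_2=1$, $\sigma=0$ and $\rho=\alpha/2$. Let $Q(x)$ equal $(1+\omega)x$ with probability $1/(1+\omega)$ and $0$ otherwise. Give all workers the same initial shift $h_0$.

\paragraph{Sharpness of Theorem~\ref{thm:sc}}
Here the estimates \eqref{eq:moments} and \eqref{eq:expand} below are equalities. For $\delta\ne0$, the identity \eqref{eq:square} therefore gives
\[
 \E\Psi_1-(1-\rho)\Psi_0
 =\frac\alpha2\Big(\alpha(1+2K)-\frac32\Big)w_0^2
 -\alpha^2\delta\Big(w_0-h_0-\frac{c(\gamma-\rho)}{\delta}w_0\Big)^2 .
\]
The two squared quantities can be prescribed independently. Hence, for $\delta\neq0$, the bound \eqref{eq:main} holds from every starting point \emph{if and only if} \eqref{eq:cond} holds. We do not claim this equivalence when $\mu<L$ or $\mu_1<\mu_2$.

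\paragraph{The printed weight}
Take $n=4$, $\omega=3$, $\gamma=\frac14$ and any $\alpha<\frac12$. Then \eqref{eq:printed} holds with $c<\frac13$, and $\delta=c(\frac14-\rho)-\frac38<0$. So \eqref{eq:main} fails, however small the stepsize is.

A constant factor in front of $\Psi_0$ would not save the printed statement. Keep $n$ and $\omega$, and take $\gamma=\frac1{20}$, $\alpha=\frac14$, $w_0=0$, $h_0=1$, which \eqref{eq:printed} allows. Then $\E w_k=0$ and $\E h_k^i=(1-\gamma)^k$. Thus $\E\Psi_k\ge(0.9025)^k\Psi_0$, whereas $1-\rho=0.875$.

\paragraph{The printed stepsize}
Take $\omega=1$, $\gamma=\frac12$, $\alpha=\frac34$ and $n\ge8$. The printed weight is $c=1$, and it satisfies \eqref{eq:weight}. But $\delta=\frac18-\frac1{2n}$ and $K=\frac38+\frac1{64\delta}>\frac12$, so \eqref{eq:cond} fails, and with it \eqref{eq:main}. Any constant above $\frac34$ in Corollary~\ref{cor:sc}(b) would admit this example for large $n$.

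\paragraph{The nonconvex weight}
Take $w_0=0$, $h_0=1$ and $k=2$, and fix small $\alpha$ and $\gamma$. Then $\E\|\nabla F(\bar w)\|^2=\alpha^2\omega/(2n)>0$. Since $\sigma=\zeta=0$, the nonconvex bound printed in \cite{cgd} tends to $0$ as $\bar c\to0$, which its hypotheses permit.

\paragraph{Correlated samples}
The conditioning on $A_k$ in Assumption~\ref{as:noise} cannot be dropped. Take $n=1$ and no compression. Use the unbiased gradient sample $w_k+\xi_k$ and the unbiased Hessian sample $1+\xi_k/2$, where the $\xi_k$ are independent uniform signs. If the clipping interval contains $[\frac12,\frac32]$, then $A_k=(1+\xi_k/2)^{-1}$ and
$\E w_{k+1}=\E w_k-\frac{4\alpha}3(\E w_k-\frac12)$.
So $\liminf_k\E F(w_k)\ge\frac18$ for every small $\alpha$, while \eqref{eq:main} would give $O(\alpha)$.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The basic inequality}
Fix $k$ and abbreviate
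\[
 \Delta=F(w_k)-F^*,\qquad G=\nabla F(w_k),\qquad u^i=\nabla f_i(w_k)-h_*^i .
\]

\begin{lemma}\label{lem:step}
Let $F$ be $L$-smooth and let Assumption~\ref{as:noise} hold. For any $\rho\ge0$ with $\delta>0$,
\[
 \E_k\Psi_{k+1}\le(1-\rho)\Psi_k
 +\Big[\rho\Delta-\Big(\alpha\mu_1-\frac a2\Big)\|G\|^2+aK\|u\|_n^2\Big]
 +a\Big(b+\frac1{2n}\Big)\sigma^2 .
\]
\end{lemma}

\begin{proof}
Put $r^i=\nabla f_i(w_k)-h_k^i$, so that $h_k-h_*=u-r$. Averaging first over $Q$ and then over the gradient samples gives
\begin{equation}\label{eq:moments}
 \E_kq_k=r,\qquad \E_k\|q_k\|_n^2\le(1+\omega)\big(\|r\|_n^2+\sigma^2\big).
\end{equation}
So $\wg_k$ has conditional mean $G$. By independence, its conditional variance is $\frac1n(\E_k\|q_k\|_n^2-\|r\|_n^2)$. Now insert \eqref{eq:method} into \eqref{eq:Psi}, and use smoothness and \eqref{eq:A}:
\begin{align}
 \E_k\Psi_{k+1}-\Psi_k
 &\le\E_k\Big[-\alpha\la G,A_k\wg_k\ra+\frac a2\|\wg_k\|^2
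      +ca\big(2\gamma\la u-r,q_k\ra_n+\gamma^2\|q_k\|_n^2\big)\Big]\notag\\
 &\le-\Big(\alpha\mu_1-\frac a2\Big)\|G\|^2
      +a\Big[2c\gamma\la u-r,r\ra_n+b\|r\|_n^2+\Big(b+\frac1{2n}\Big)\sigma^2\Big].
 \label{eq:expand}
\end{align}
Add $\rho\Psi_k=\rho\Delta+ac\rho\|u-r\|_n^2$ to both sides. The terms containing $r$ sum to $a$ times
\begin{align}
 c\rho\|u-r\|_n^2+2c\gamma\la u-r,r\ra_n+b\|r\|_n^2
 &=c\rho\|u\|_n^2+2c(\gamma-\rho)\la u,r\ra_n-\delta\|r\|_n^2\notag\\
 &=K\|u\|_n^2-\delta\Big\|r-\frac{c(\gamma-\rho)}{\delta}\,u\Big\|_n^2 .
 \label{eq:square}
\end{align}
Dropping the last square proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sc}}
Minimizing over $y$ the two bounds on $\phi(y)$ in \eqref{eq:sandwich} gives the classical inequalities
\[
 2\mu\big(\phi(x)-\min\phi\big)\le\|\nabla\phi(x)\|^2\le2L\big(\phi(x)-\min\phi\big).
\]
Apply the left one to $F$. Apply the right one to the functions $f_i-\la h_*^i,\cdot\,\ra$, which are minimized at $w^*$ and average to $F$. This yields $\Delta\le\|G\|^2/(2\mu)$ and $\|u\|_n^2\le2L\Delta\le\kappa\|G\|^2$. The square bracket in Lemma~\ref{lem:step} is therefore at most
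\[
 \Big(\frac a2(1+2\kappa K)-\frac34\alpha\mu_1\Big)\|G\|^2,
\]
which is nonpositive by \eqref{eq:cond}. Since $\gamma(1+\omega)\le1$, we obtain
\[
 \E\Psi_{k+1}\le(1-\rho)\,\E\Psi_k+a\Big(\frac{\omega+1}{2n}+\gamma c\Big)\sigma^2 .
\]
Condition \eqref{eq:cond} also gives $\rho\le\frac34$. Iterating, and bounding the geometric sum by $1/\rho$, proves \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor:sc}}
We check \eqref{eq:cond}. Put $\theta=\omega/n$ and $t=c(\gamma-\rho)$, so that $t\ge\theta$. From $\gamma(1+\omega)\le1$ we get $\delta\ge t-\theta/2>0$. As $(t+\theta)(t-\theta/2)\ge t^2$, it follows that $K\le c\rho+t+\theta=c\gamma+\theta$. This settles (c).

In cases (a) and (b) we have $\theta\le c\gamma\le1/(2\kappa)$, whence
\[
 1+2\kappa K\le2+2\kappa\theta\le\min\{3,\ 2\kappa(1+\theta)\}.
\]
The second entry of the minimum gives (b). The first allows every $\alpha\le\mu_1/(2L\mu_2^2)$, which covers the range in \eqref{eq:printed} when $\kappa\ge5$. \qed

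\subsection{Proof of Theorem \ref{thm:nc}}
Take $\rho=0$. The first hypothesis says that $b\le c\gamma$, so $\delta\ge c\gamma>0$ and $K\le c\gamma$. The vectors $u^i$ average to $G$, so Assumption~\ref{as:nc}, applied at $w_k$ and at $w^*$, gives
\[
 \|u\|_n^2=\|G\|^2+\frac1n\sum_{i=1}^n\big\|(\nabla f_i(w_k)-G)-\nabla f_i(w^*)\big\|^2\le\|G\|^2+4\zeta^2 .
\]
Lemma~\ref{lem:step} now yields
\[
 \E_k\Psi_{k+1}+\frac{\alpha D}{2}\|G\|^2
 \le\Psi_k+a\Big[4c\gamma\zeta^2+\Big(c\gamma+\frac1{2n}\Big)\sigma^2\Big].
\]
Take expectations, sum over the first $k$ rounds, use $\Psi_k\ge0$, and divide by $k\alpha D/2$. \qed

\end{document}
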